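# Photonic Differential Privacy with Entangled Light: An Unbounded Advantage over Classical Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Photonic co-processors have been proposed as a way to make learning private by design. We ask whether light can offer a trade-off between privacy and accuracy that no classical mechanism achieves, when the operator of the hardware is not trusted. We show that it can, by an unbounded factor. We construct a bounded statistic of $d$-bit records that can be estimated under $\varepsilon$-local Differential Privacy from a number of users independent of $d$. Each user measures photons supplied by the operator and returns one noisy bit. Every classical local protocol, however interactive, needs $\Omega(d/\varepsilon)$ users. The dependence on $d$ is the largest possible: at fixed $\varepsilon$, every quantum local protocol with $n$ users can be simulated with $O(n^2d)$ classical users. The separation rests on a seven-player XOR game that entangled players always win and whose classical bias is exponentially small, which answers a question of Bannink, Briët, Buhrman, Labib and Lee.

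## 1 Introduction

Differential Privacy (DP) [9] requires randomness, and optical hardware is a natural source of it. Ohana et al. [24] proposed to exploit this when training neural networks with Direct Feedback Alignment (DFA). In their scheme, the measurement noise of an optical processor serves as the privacy noise, so that protection comes from the physics of the device. They emphasize the quantum origin of this noise, but model it as a classical Gaussian variable, which a digital computer could also generate.

This leaves open whether photonic privacy can be more than an implementation of classical privacy. With a trusted curator it cannot be statistically better, since the curator could sample the output distribution of any device. The question is therefore about an operator who controls the light source and the processing, and whom the users do not trust. This is the *local* model of DP [19], extended so that messages may be quantum states of light.

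We show that this extension can reduce the number of users from linear in the record length to a constant. We also show that no larger dependence on the record length is possible, and that the averaging of gradient or DFA updates gains at most a constant factor.

### 1.1 Related work

Classical local DP is closely tied to statistical queries [19], and its optimal estimation rates are known even under full interaction [7, 8]. Joseph, Mao and Roth [18] obtained lower bounds from communication complexity by giving many users the same record. Our hard instances follow this idea.

Quantum versions of local DP are studied in [1, 17], and the effect of entanglement on privacy guarantees in [20, 28]. Quantum messages can outperform classical ones on classical data [23, 29]. The gains of this kind that we know of are constant factors. For networks of entangled sensors, Spencer et al. [26] find that adding enough local Laplace noise for constant $\varepsilon$ forfeits Heisenberg scaling.

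Our main tool is a nonlocal game. For XOR games with three players, the ratio of entangled to classical bias is unbounded [5, 25], but these constructions do not keep the entangled bias constant. Bannink et al. [2] asked whether, for a fixed number of players, the entangled bias can equal 1 while the classical bias tends to 0. This is impossible for two players [27] and for three [3, 4]. It is also impossible for any fixed number of players sharing GHZ states [4]. We know of no earlier positive answer. Our game belongs to the family of stabilizer tests [15, 21]. The new ingredients are the choice of the state and the bound on classical strategies.

### 1.2 Motivations and contributions

As in [24], our mechanism is built around one fixed random matrix. Here the matrix specifies how photons are entangled. The operator splits the photons among seven users and multiplies their answers:

$$
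\widehat K=\tanh(\varepsilon/2)^{-7}\prod_{j=0}^{6}\Big(\underbrace{\nu_j}_{\text{random sign flip}}\cdot\overbrace{o_j}^{\text{outcome of a measurement set by the record}}\Big).
$$

**An unbounded photonic advantage.** Averaging this estimator reaches constant error with $O_\varepsilon(1)$ users, whereas classical protocols need $\Omega(d/\varepsilon)$ users (Theorem 3). Privacy holds whatever light the operator sends. No computational assumption or trusted setup is used.

**A perfect game with vanishing classical bias.** We answer the question of [2] with seven players and classical bias $2^{-\Omega(d)}$ (Theorem 2).

**Matching limits.** Every quantum local protocol can be simulated classically with an overhead linear in $d$ (Theorem 4). No such protocol improves the rate of mean estimation (Corollary 1). In the high-privacy regime, schemes in which users only emit light gain at most a constant factor in $\varepsilon$ for squared error (Proposition 4).

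## 2 Background

Records lie in a finite set $\mathcal X$. The $n$ users are divided into $k$ public groups of sizes $n_0,\dots,n_{k-1}\ge1$. Records are independent, and those of group $j$ have an unknown law $P_j$. We write $\mathbf P=(P_0,\dots,P_{k-1})$. The case $k=1$ is the usual i.i.d. model. Throughout,

$$
\theta=\tanh(\varepsilon/2),\qquad \kappa=e^{\varepsilon}(e^{\varepsilon}-1)^2 .
$$

### 2.1 Local Differential Privacy (LDP)

**Definition 2.1 (Classical LDP).** The operator and the users exchange classical messages for any number of rounds, and each user has private coins. The transcript $\omega$ contains the messages, the operator's coins and the output. The protocol is $(\varepsilon,\delta)$-LDP if $\mathbb P_{\mathbf x}[\omega\in E]\le e^\varepsilon\,\mathbb P_{\mathbf x'}[\omega\in E]+\delta$ for all events $E$ and all datasets $\mathbf x,\mathbf x'$ that differ in one record.

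Grouping the factors of the chain rule by speaker gives

$$
p_{\mathbf x}(\omega)=\prod_{i=1}^n p_i(\omega,x_i),\qquad p_i\ge0, \tag{1}
$$

where the operator's factor is absorbed into $p_1$. For continuous transcripts these are densities, and sums over $\omega$ are integrals.

**Definition 2.2 (Photonic LDP).** Each user has a device with private quantum memory, whose operations depend on her record. The devices share nothing initially. They exchange quantum registers with the operator for finitely many rounds, after which the operator measures its system and outputs the result. The protocol is $\varepsilon$-LDP if, for each device, all records $x,x'$, and *every* quantum strategy that interacts with that device and then accepts or rejects,

$$
\mathbb P_x[\text{accept}]\le e^\varepsilon\,\mathbb P_{x'}[\text{accept}].
$$

We write $\mathrm{Out}(\mathbf P)$ for the law of the output. Registers are finite-dimensional, but our bounds depend neither on their dimension nor on the number of rounds.

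**Remark 2.1.** Shot noise alone does not satisfy this definition. An ideal laser pulse is a pure state, and for two distinct pure states some measurement outcome is possible for only one of them. Shot noise gives such a guarantee only with assumptions on the detector.

### 2.2 Quadratic Fourier analysis

For $f:\mathbb F_2^d\to\mathbb C$, let $\Delta_wf(s)=f(s+w)\overline{f(s)}$. The Gowers norm is defined by $\|f\|_{U^3}^8=\mathbb E\,\Delta_{w_1}\Delta_{w_2}\Delta_{w_3}f(s)$, with all variables uniform and independent. The following theorem of Gowers, Green, Manners and Tao is the only deep result that we use.

**Theorem 1 (Polynomial inverse theorem [13]).** *There is an absolute constant $C_0$ with the following property. If $f:\mathbb F_2^d\to\mathbb C$ satisfies $|f|\le1$ and $\|f\|_{U^3}\ge\eta$, then there is a polynomial $\varphi:\mathbb F_2^d\to\mathbb F_2$ of degree at most 2 with $|\mathbb E\, f\,(-1)^\varphi|\ge(\eta/2)^{C_0}$.*

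We also need the standard Cauchy–Schwarz argument of this subject [12].

**Lemma 1.** *Let $V_1,\dots,V_r$ be subspaces of a finite $\mathbb F_2$-vector space. Let $g_t$ be invariant under translation by $V_t$, with $|g_t|\le1$. Then for every $F$,*

$$
\big|\mathbb E\,Fg_1\cdots g_r\big|^{2^r}\le \mathbb E_{s,\;w_1\in V_1,\dots,w_r\in V_r}\,\Delta_{w_1}\cdots\Delta_{w_r}F(s).
$$

*Proof.* For $r=1$, we have $|\mathbb E Fg_1|^2\le\mathbb E_s|\mathbb E_{w\in V_1}F(s+w)|^2=\mathbb E_{s,w}\Delta_wF(s)$. For larger $r$, this case gives

$$
|\mathbb E Fg_1\cdots g_r|^2\le\mathbb E_{w\in V_r}\Big|\mathbb E_s\,\Delta_wF\prod_{t<r}\Delta_wg_t\Big|.
$$

Each $\Delta_wg_t$ is $V_t$-invariant and bounded by 1. Raise to the power $2^{r-1}$, then apply Jensen's inequality and induction. ∎

### 2.3 One-bit randomizers

Let $\mathbf h$ map $\mathcal X$ into the unit ball of a Euclidean space. For a public standard Gaussian vector $\mathbf g$, set

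$$
\phi(x)=\|\mathbf h(x)\|\operatorname{sign}\langle\mathbf g,\mathbf h(x)\rangle,\qquad\text{so that}\qquad \mathbb E[\phi(x)\,\mathbf g]=\sqrt{2/\pi}\;\mathbf h(x). \tag{2}
$$

Releasing a sign $z$ with mean $\theta\phi(x)$ is $\varepsilon$-LDP, because $(1+\theta)/(1-\theta)=e^\varepsilon$. This is a variant of the mechanism of [7]. For two laws $P,Q$, put $\mathbf u=\mathbb E_P\mathbf h-\mathbb E_Q\mathbf h$. By (2), the correlation of $\mathbb E_P\phi-\mathbb E_Q\phi$ with $\langle\mathbf g,\mathbf u\rangle$ is $\sqrt{2/\pi}\,\|\mathbf u\|^2$. Cauchy–Schwarz then gives

$$
\mathbb E_{\mathbf g}\big(\mathbb E_P\phi-\mathbb E_Q\phi\big)^2\ge\tfrac2\pi\,\|\mathbb E_P\mathbf h-\mathbb E_Q\mathbf h\|^2. \tag{3}
$$

## 3 Entangled Photonic Differential Privacy

This section describes the mechanism and proves that no classical protocol can match it.

### 3.1 The state and the statistic

Let $m$ be even, $d=2m$, $k=7$ and $\mathcal X=\mathbb F_2^m\times\mathbb F_2^m$. A matrix over $\mathbb F_2$ is *alternating* if it is symmetric with zero diagonal. Let $U$ be the nilpotent Jordan block of size $m/2$. We use three alternating $m\times m$ matrices,

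$$
G_1=J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad G_2=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},\qquad G_3,
$$

where $G_3$ is drawn at random once and then fixed (Proposition 2). Let $Y_t$ be the strict upper triangle of $G_t$, so that $G_t=Y_t+Y_t^\top$.

For $s=(s_0,\dots,s_6)=(a,u_1,v_1,u_2,v_2,u_3,v_3)\in(\mathbb F_2^m)^7$, define

$$
q(s)=\sum_{t=1}^3\big(a^\top Y_tu_t+u_t^\top v_t+v_t^\top a\big).
$$

The seven blocks thus interact along three triangles that share the block $a$. Let $\Gamma$ be the matrix with $q(s+s')=q(s)+q(s')+s^\top\Gamma s'$, and put $L_js=(s_j,(\Gamma s)_j)\in\mathcal X$. Explicitly,

$$
L_0s=\Big(a,\ \sum_t(Y_tu_t+v_t)\Big),\qquad L_{2t-1}s=(u_t,\ Y_t^\top a+v_t),\qquad L_{2t}s=(v_t,\ u_t+a). \tag{4}
$$

The operator prepares the graph state of $7m$ polarization qubits

$$
|\psi\rangle=2^{-7m/2}\sum_y(-1)^{q(y)}|y\rangle .
$$

Let $\mathsf X^a|y\rangle=|y+a\rangle$ and $\mathsf Z^b|y\rangle=(-1)^{b^\top y}|y\rangle$. To a record $x=(a,b)$ we associate the $m$-qubit operator $\mathsf W(x)=\mathrm i^{\,a^\top b}\,\mathsf X^a\mathsf Z^b$, with $a^\top b$ read in $\{0,1\}$. It is Hermitian with eigenvalues $\pm1$. Up to sign it is a tensor product of Pauli matrices, so it can be measured one photon at a time.

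The statistic to be estimated is

$$
K(\mathbf P)=\mathbb E_{x_j\sim P_j}K(x_0,\dots,x_6),\qquad K(x_0,\dots,x_6)=\langle\psi|\,\mathsf W(x_0)\otimes\dots\otimes\mathsf W(x_6)\,|\psi\rangle\in[-1,1].
$$

The kernel $K$ is a fixed public function of classical records.

Since $q(y)+y^\top\Gamma s=q(y+s)+q(s)$, we have $\mathsf X^s\mathsf Z^{\Gamma s}|\psi\rangle=(-1)^{q(s)}|\psi\rangle$. Therefore

$$
\chi(s):=K(L_0s,\dots,L_6s)=(-1)^{q(s)}\prod_{j=0}^6\mathrm i^{\,s_j^\top(\Gamma s)_j}. \tag{5}
$$

This number is real and has modulus one, so $\chi(s)=\pm1$.

### 3.2 Randomized response on entangled photons

> **Algorithm 1: Entangled randomized response**
>
> **Require:** $T$ users in each of the seven groups, privacy level $\varepsilon$.
>
> 1. For $\tau=1,\dots,T$ in parallel:
>    - The operator prepares $|\psi\rangle$ and sends block $j$ to the $\tau$-th user of group $j$.
>    - This user, with record $x$, measures $\mathsf W(x)$ and obtains $o\in\{\pm1\}$. No light is returned.
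>    - She releases $z_{j,\tau}=o$ with probability $(1+\theta)/2$, and $z_{j,\tau}=-o$ otherwise.
> 2. Output $\widehat K=\frac1{T\theta^{7}}\sum_\tau\prod_jz_{j,\tau}$.

**Proposition 1 (Privacy and accuracy).** *Algorithm 1 is $\varepsilon$-LDP. For every $\mathbf P$, we have $\mathbb E\widehat K=K(\mathbf P)$ and $\operatorname{Var}\widehat K\le\theta^{-14}/T$.*

*Proof.* The device performs the measurement with effects $E_x^z=(I+z\theta\,\mathsf W(x))/2$. These lie between $\frac{1-\theta}2I$ and $\frac{1+\theta}2I$, so $E_x^z\preceq e^\varepsilon E_{x'}^z$. Any strategy accepts with probability $\sum_z\operatorname{tr}[\rho\,(E_x^z\otimes F^z)]$ for some state $\rho$ and operators $F^z\succeq0$. This proves privacy. Given the records, $\prod_jz_{j,\tau}$ has mean $\theta^7K(x_0,\dots,x_6)$. The $T$ products are independent signs, which gives the mean and the variance bound. ∎

### 3.3 Theoretical analysis of classical protocols

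By (1), classical transcripts are products of functions of single records. We will show that $\chi$ is almost orthogonal to every such product. Theorem 1 lets us assume that the factor of group 0 is a quadratic phase. The correlation is then controlled by the ranks of eight matrices, and these ranks cannot all be small.

For $S\subseteq\{1,2,3\}$, let

$$
M_S=\sum_{t\notin S}Y_t+\sum_{t\in S}Y_t^\top=M_\emptyset+\sum_{t\in S}G_t .
$$

Note that $M_{S^c}=M_S^\top$.

**Proposition 2 (Rank obstruction).** *Let $m\ge600$ be even. With probability at least $1/2$ over a uniformly random alternating $G_3$, the following holds. For all $A,B,C\in\mathbb F_2^{m\times m}$, there is a set $S$ for which*

$$
\Phi(M_S):=A+M_S+BM_S+M_SB^\top+M_SCM_S
$$

*has rank greater than $m/1000$.*

The proof is in Appendix A.1. From now on, we fix a matrix $G_3$ with this property.

**Theorem 2 (Exponentially small classical bias).** *There is an absolute constant $c_0>0$ such that, for all $f_0,\dots,f_6:\mathcal X\to\mathbb C$ bounded by 1,*

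$$
\Big|\mathbb E_s\,\chi(s)\prod_{j=0}^6f_j(L_js)\Big|\le2^{1-c_0m}.
$$

*Proof.* The $j$-th power of $\mathrm i$ in (5) depends only on $L_js$, so we absorb it into $f_j$. Fix $f_1,\dots,f_6$ and define

$$
\Lambda(f)=\mathbb E_s\,(-1)^{q(s)}f(L_0s)\prod_{j\ge1}f_j(L_js).
$$

We must bound $\beta=|\Lambda(f_0)|$.

*Step 1: control by the Gowers norm.* Take the indices $t$ cyclically in $\{1,2,3\}$. Let $V_t$ be the subspace defined by

$$
u_{t+1}=0,\qquad v_{t+1}=Y_{t+1}^\top a,\qquad u_{t+2}=a,\qquad v_{t+2}=0 .
$$

By (4), the maps $L_j$ of the blocks $u_{t+1}$ and $v_{t+2}$ vanish on $V_t$. As $t$ varies, these pairs cover all $j\ge1$. Hence $\prod_{j\ge1}f_j\circ L_j=g_1g_2g_3$, with $g_t$ invariant under $V_t$ and bounded by 1.

Since $a$ and $v_t$ are unconstrained in $V_t$, the map $L_0$ sends $V_t$ onto $\mathcal X$. Apply Lemma 1 with $F=(-1)^q\,(f\circ L_0)$. Three derivatives remove the quadratic phase, and $L_0s,L_0w_1,L_0w_2,L_0w_3$ are independent and uniform. Thus

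$$
|\Lambda(f)|\le\|f\|_{U^3}\qquad\text{for every }f. \tag{6}
$$

*Step 2: reduction to a quadratic phase.* Let

$$
f^*(x)=\mathbb E\Big[(-1)^{q(s)}\prod_{j\ge1}f_j(L_js)\ \Big|\ L_0s=x\Big].
$$

Then $|f^*|\le1$ and $\Lambda(f)=\mathbb E_x f(x)f^*(x)$. By Cauchy–Schwarz and (6),

$$
\beta^2\le\mathbb E|f^*|^2=\Lambda(\overline{f^*})\le\|f^*\|_{U^3}.
$$

Theorem 1 applied to $f^*$ gives a polynomial $\varphi$ of degree at most 2 such that

$$
|\Lambda((-1)^\varphi)|\ge(\beta^2/2)^{C_0}. \tag{7}
$$

The form $\varphi(x+x')+\varphi(x)+\varphi(x')+\varphi(0)$ is bilinear and symmetric. Write its matrix as $\begin{pmatrix}A&B\\B^\top&C\end{pmatrix}$.

*Step 3: quadratic phases have small correlation.* For $S\subseteq\{1,2,3\}$, let $w_S(a)$ be the vector whose first block is $a$ and whose other blocks are

$$
(u_t,v_t)=(a,0)\ \text{ for }t\notin S,\qquad (u_t,v_t)=(0,Y_t^\top a)\ \text{ for }t\in S .
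$$

By (4), $L_0w_S(a)=(a,M_Sa)$. Moreover, $L_{2t}w_S(a)=0$ for $t\notin S$, and $L_{2t-1}w_S(a)=0$ for $t\in S$. So each $L_j$ with $j\ge1$ vanishes on the range of $w_S$ or on the range of $w_{S^c}$. We can therefore apply Lemma 1 to these two ranges, with $F=(-1)^{q+\varphi\circ L_0}$.

Let $w=w_{S^c}(a)$ and $w'=w_S(a')$. The second derivative of $q$ in these directions is $\sum_jw_j^\top(\Gamma w')_j$. Each term with $j\ge1$ vanishes, because $L_jw=0$ or $L_jw'=0$. The remaining term is $a^\top M_Sa'$. The second derivative of $\varphi$ in the directions $(a,M_S^\top a)$ and $(a',M_Sa')$ is

$$
a^\top\big(A+BM_S+M_SB^\top+M_SCM_S\big)a'.
$$

Consequently, for every $S$,

$$
|\Lambda((-1)^\varphi)|^4\le\mathbb E_{a,a'}(-1)^{a^\top\Phi(M_S)a'}=2^{-\operatorname{rank}\Phi(M_S)}.
$$

Proposition 2 and (7) now give $(\beta^2/2)^{C_0}\le2^{-m/4000}$. The theorem follows with $c_0=1/(8000\,C_0)$. ∎

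**Remark 3.1 (XOR games and communication).** Draw $s$ uniformly, send $L_js$ to player $j$, and require the product of the seven answers to equal $\chi(s)$. By (5), players sharing $|\psi\rangle$ always win. By Theorem 2, classical players win with probability at most $\frac12+2^{-c_0m}$. This answers the question of [2].

Likewise, with entanglement the players can compute $\chi(s)$ by broadcasting one bit each. A deterministic protocol with $b$ bits partitions the inputs into at most $2^b$ product sets, so its correlation with $\chi$ is at most $2^{b+1-c_0m}$. Randomized protocols thus need $\Omega(d)$ bits, which is linear in the input length.

We can now prove the main result.

**Theorem 3 (Unbounded photonic advantage).** *There are absolute constants $c,d_0>0$ such that the following holds for every $d\ge d_0$ divisible by 4 and every $\varepsilon>0$.*

1. *For every $\alpha>0$, a one-round photonic $\varepsilon$-LDP protocol with $7\lceil\theta^{-14}\alpha^{-2}\rceil$ users estimates $K(\mathbf P)$ with mean squared error at most $\alpha^2$, for all $\mathbf P$.*
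2. *Consider a classical $(\varepsilon,\delta)$-LDP protocol with $n$ users and $\delta\le(1-e^{-\varepsilon})/(6n)$. If it finds the sign of $K(\mathbf P)$ with probability at least $2/3$ whenever $K(\mathbf P)=\pm1$, then $n\ge cd/\varepsilon$.*

*Proof.* The first part is Proposition 1.

For the second part, fix a dataset $\mathbf x$ and use (1). Let $E_i$ be the set of transcripts with $p_i(\omega,x_i)>e^{2\varepsilon}p_i(\omega,0)$. Replacing $x_i$ by $0$ multiplies the probability of each such transcript by at most $e^{-2\varepsilon}$. Privacy therefore gives $p_{\mathbf x}(E_i)\le e^{-\varepsilon}p_{\mathbf x}(E_i)+\delta$, and so $p_{\mathbf x}(E_i)\le1/(6n)$.

Define $r_i(\omega,x)=e^{-2\varepsilon}p_i(\omega,x)/p_i(\omega,0)$ when this number is defined and at most 1, and $r_i(\omega,x)=0$ otherwise. The restriction of $p_{\mathbf x}$ to the complement of $\bigcup_iE_i$ equals

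$$
e^{2n\varepsilon}\,p_{\mathbf 0}(\omega)\prod_ir_i(\omega,x_i),
$$

and the discarded mass is at most $1/6$.

Now draw $s$ uniformly and let $P_j$ be the point mass at $L_js$, so that $K(\mathbf P)=\chi(s)$. Let $\hat\chi(\omega)$ be the sign that the protocol outputs. For each $\omega$, collecting the factors $r_i$ by group gives a product to which Theorem 2 applies. Hence

$$
\frac13\le\mathbb E\big[\hat\chi(\omega)\chi(s)\big]\le\frac16+e^{2n\varepsilon}\sum_\omega p_{\mathbf 0}(\omega)\,2^{1-c_0m}=\frac16+e^{2n\varepsilon}\,2^{1-c_0m}.
$$

Thus $2n\varepsilon\ge c_0m\ln2-\ln12$, which proves the claim for large $d$. ∎

For example, take $\varepsilon=3$. Seven users running Algorithm 1 solve the sign problem of part 2 with probability $(1+\theta^7)/2>0.74$, whatever the value of $d$.

**Remark 3.2 (A single population).** The separation also holds for i.i.d. records. Let a record be $(j,x)$, with $j$ uniform and $x\sim P_j$. A user who receives a block other than $j$ answers with a fair coin. Privacy is unchanged, and in the estimator and its variance $\theta$ is replaced by $\theta/7$. The proof of the lower bound applies conditionally on the labels $j$, which are independent of $s$.

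## 4 Limits of the photonic advantage

We now consider arbitrary protocols in the sense of Definition 2.2. The next inequality says that, relative to any reference distribution, such a protocol is controlled by the mean of one bounded vector per group.

**Proposition 3 (Information bound).** *Fix a photonic $\varepsilon$-LDP protocol and a reference $\mathbf Q=(Q_0,\dots,Q_{k-1})$. There are maps $\mathbf h_j$ from $\mathcal X$ to the unit ball of a Euclidean space, with $\mathbb E_{Q_j}\mathbf h_j=0$, such that for all $\mathbf P$,*

$$
\mathrm{KL}\big(\mathrm{Out}(\mathbf Q)\,\|\,\mathrm{Out}(\mathbf P)\big)\le\kappa\sum_jn_j\,\|\mathbb E_{P_j}\mathbf h_j\|^2 .
$$

The proof is in Appendix A.2. We combine this bound with multiplicative weights, in the manner of [11, 16].

**Theorem 4 (Classical simulation).** *Fix a photonic $\varepsilon$-LDP protocol with $n$ users, and let $\alpha>0$. There is a classical $(\varepsilon,0)$-LDP protocol with*

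$$
N=\big\lceil5\,n^2\kappa^2\theta^{-2}\alpha^{-4}\ln|\mathcal X|\big\rceil
$$

*users per group, each sending one bit, whose output is within total variation distance $\alpha$ of $\mathrm{Out}(\mathbf P)$ for every $\mathbf P$. For $\varepsilon\le1$, the factor $\kappa^2\theta^{-2}$ is $O(\varepsilon^2)$.*

*Proof.* Let $\eta=\sqrt{\ln|\mathcal X|/(2N)}$, and let each $Q_j^1$ be uniform. At step $\tau=1,\dots,N$, compute the maps $\mathbf h_j^\tau$ of Proposition 3 for the reference $\mathbf Q^\tau$. For each group $j$, draw $\phi$ from $\mathbf h_j^\tau$ as in (2), and ask a fresh user for a sign $z$ with mean $\theta\phi(x)$. Then update

$$
Q_j^{\tau+1}(x)\propto Q_j^\tau(x)\,e^{\eta\zeta\phi(x)},\qquad \zeta=z-\theta\,\mathbb E_{Q_j^\tau}\phi .
$$

At the end, pick $\tau$ uniformly and output a sample of $\mathrm{Out}(\mathbf Q^\tau)$. This requires no further access to the users, so the protocol is $\varepsilon$-LDP.

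Fix $j$ and let $\gamma_\tau=\mathbb E_{P_j}\phi-\mathbb E_{Q_j^\tau}\phi$. We have $|\zeta|\le2$, and the mean of $\zeta$ given $\phi$ and the past is $\theta\gamma_\tau$. Hoeffding's lemma gives

$$
\mathrm{KL}(P_j\|Q_j^{\tau+1})-\mathrm{KL}(P_j\|Q_j^\tau)\le-\eta\zeta\gamma_\tau+2\eta^2 .
$$

Summing over $\tau$ and taking expectations yields $\eta\theta\sum_\tau\mathbb E\gamma_\tau^2\le\ln|\mathcal X|+2\eta^2N=2\ln|\mathcal X|$. By (3),

$$
\frac1N\sum_\tau\mathbb E\,\|\mathbb E_{P_j}\mathbf h_j^\tau\|^2\le\frac{\pi\sqrt2}{\theta}\sqrt{\frac{\ln|\mathcal X|}N}.
$$

By convexity, Pinsker's inequality and Proposition 3, the squared total variation distance is at most $\frac{\pi n\kappa}{\sqrt2\,\theta}\sqrt{\ln|\mathcal X|/N}$. This is at most $\alpha^2$, since $\pi^2/2<5$. ∎

At fixed $\varepsilon$, whatever a constant number of photonic users can do with $d$-bit records can thus be done, up to a small constant error, by $O(d)$ classical users. The dependence on $d$ in Theorem 3 is therefore optimal.

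Next we consider the basic step of private training, which is to average clipped updates.

**Corollary 1 (No Heisenberg scaling for averaging).** *For i.i.d. records in $\{\pm p^{-1/2}\}^p$, every photonic $\varepsilon$-LDP estimator of the mean has worst-case expected squared error at least $\min\{1/16,\ p/(48n\kappa)\}$.*

For $\varepsilon\le1$, the classical mechanism of [7] attains this rate.

*Proof.* Let $\lambda^2=\min\{1/4,\ p/(12n\kappa)\}$. For $b\in\{\pm1\}^p$, let $P_b$ have independent coordinates with means $\lambda b_l/\sqrt p$. Let $b^l$ be $b$ with coordinate $l$ flipped. The functions $\xi_l=P_{b^l}/P_b-1$ are orthogonal in $L^2(P_b)$, with squared norm $4\lambda^2/(1-\lambda^2)\le6\lambda^2$.

Apply Proposition 3 with reference $P_b$. Since $\mathbb E_{P_{b^l}}\mathbf h=\mathbb E_{P_b}[\xi_l\mathbf h]$, Bessel's inequality gives $\sum_l\|\mathbb E_{P_{b^l}}\mathbf h\|^2\le6\lambda^2$. By Pinsker's inequality, the total variation distance between $\mathrm{Out}(P_b)$ and $\mathrm{Out}(P_{b^l})$, averaged over $l$, is at most $\sqrt{3n\kappa\lambda^2/p}\le1/2$.

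For uniform $b$ and $l$, the estimate thus has the wrong sign in coordinate $l$ with probability at least $1/4$. Each wrong sign costs at least $\lambda^2/p$, so the risk is at least $\lambda^2/4$. ∎

Finally, call a protocol *one-way* if each user only emits a state $\rho_x$, after which the operator measures all the states jointly. This covers schemes that encode each record in its own noisy pulse.

**Proposition 4 (One-way light).** *Let $\varepsilon\le0.4$, and define $\varepsilon'=O(\varepsilon)$ by $\tanh(\varepsilon'/2)=\sqrt{\pi\kappa/2}$. For every one-way photonic $\varepsilon$-LDP protocol with real output, there is a one-round classical $(\varepsilon',0)$-LDP protocol with the same users whose output has, on every dataset, the same mean and no larger variance.*

The proof is in Appendix A.3. In this range of $\varepsilon$, Theorem 3 then shows that one-way protocols also need $\Omega(d/\varepsilon)$ users to estimate $K$ with small mean squared error.

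## 5 Conclusion and Outlooks

Against an untrusted operator, light allows locally private estimation that no classical noise can reproduce. A task that needs a constant number of photonic users may need $\Theta(d)$ classical users, and never needs more. The gain does not extend to the rate of averaging in gradient or DFA training.

Our result is a separation in principle. The statistic is designed for the proof, and the constant $c$ is very small. Accuracy assumes lossless entangled photons, although privacy does not. The limits of Section 4 concern pure privacy, and the simulations are not computationally efficient.

Several questions remain. Does a large advantage survive a constant rate of photon loss, or arise for a statistic used in practice? Can the factor $\theta^{-14}$ in Theorem 3, or the factor $n^2$ in Theorem 4, be reduced? Does an analogue of Theorem 2 hold with four, five or six players?

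## Appendix A: Complete proofs of the remaining propositions

### A.1 Proof of Proposition 2

Put $r=m/1000$ and $R=26r+8$. Let $H_t=JG_t$ and

$$
\mathcal T_B(G)=G+BG+GB^\top .
$$

We will show that, with probability at least $1/2$, both of the following hold.

- **(a)** The kernel of $H_2H_3+H_3H_2$ has dimension at most 4.
- **(b)** No matrix $B$ satisfies $\operatorname{rank}\mathcal T_B(G_t)\le R$ for all $t=1,2,3$.

**Properties (a) and (b) imply the proposition.** Suppose that all eight matrices $\Phi(M_S)$ have rank at most $r$. For $t\ne t'$, the sum of $\Phi(M_S)$ over $S\subseteq\{t,t'\}$ equals $G_tCG_{t'}+G_{t'}CG_t$. This matrix therefore has rank at most $4r$.

Let $D=CJ$, and recall that $G_1=J$ and $J^2=I$. Multiplying these three matrices on the left by $J$ shows that

$$
DH_2+H_2D,\qquad DH_3+H_3D,\qquad H_2DH_3+H_3DH_2
$$

each have rank at most $4r$. The identity

$$
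D(H_2H_3+H_3H_2)=(DH_2+H_2D)H_3+(DH_3+H_3D)H_2+(H_2DH_3+H_3DH_2)
$$

and (a) give $\operatorname{rank}C=\operatorname{rank}D\le12r+4$. For each $t$, we also have

$$
\mathcal T_B(G_t)=\Phi(M_{\{t\}})+\Phi(M_\emptyset)+M_{\{t\}}CM_{\{t\}}+M_\emptyset CM_\emptyset .
$$

Its rank is thus at most $2r+2(12r+4)=R$, which contradicts (b).

**Probability of (a).** A vector $y$ lies in the kernel exactly when $G_3(H_2y)=G_2J(G_3y)$. The matrix $H_2=\operatorname{diag}(U^\top,U)$ is nilpotent, and its kernel has four elements. For any $y$ outside that kernel, the vectors $y$ and $H_2y$ are linearly independent. Extend them to a basis. In this basis, the entries of the form $G_3$ above the diagonal are independent fair bits. So, given $G_3y$, the vector $G_3H_2y$ is uniform on a set of size $2^{m-2}$.

The expected size of the kernel of $H_2H_3+H_3H_2$ is therefore at most $4+2^m2^{2-m}=8$. By Markov's inequality, its size is at least 32 with probability at most $1/4$.

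**Probability of (b).** We first count the matrices $B$ that satisfy the conditions for $t=1,2$. This set does not depend on $G_3$.

The map $B\mapsto(\mathcal T_B(G_1),\mathcal T_B(G_2))$ is affine. A matrix $B$ in the kernel of its linear part satisfies $B^\top=JBJ$ and $BG_2=G_2B^\top$. It therefore commutes with $G_2J=\operatorname{diag}(U,U^\top)$. Both diagonal blocks have a cyclic vector, so $B$ is determined by its values on two vectors. The kernel thus has at most $2^{2m}$ elements. There are at most $2^{2Rm}$ matrices of rank at most $R$, so there are at most $2^{4Rm+2m}$ candidates $B$.

Now fix $B$, and view $\mathcal T_B$ as a linear map on alternating matrices. We claim that its rank is at least $m^2/4-m/2$.

Rank is unchanged by passing to the algebraic closure of $\mathbb F_2$. There, choose a basis with $Be_i\in\lambda_ie_i+\operatorname{span}(e_1,\dots,e_{i-1})$. The matrices $e_i\wedge e_l=e_ie_l^\top+e_le_i^\top$, for $i<l$, form a basis of the alternating matrices, and

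$$
\mathcal T_B(e_i\wedge e_l)=e_i\wedge e_l+Be_i\wedge e_l+e_i\wedge Be_l .
$$

When the pairs are ordered by $i+l$, the map $\mathcal T_B$ is triangular with diagonal entries $1+\lambda_i+\lambda_l$. The pairs with $\lambda_i+\lambda_l=1$ form a graph without triangles, since adding the three equations of a triangle would give $0=1$. By Mantel's theorem, this graph has at most $m^2/4$ edges. The rank is therefore at least $\binom m2-m^2/4$, as claimed.

It follows that $\mathcal T_B(G_3)$ has rank at most $R$ with probability at most $2^{2Rm-m^2/4+m/2}$. By a union bound over the candidates, (b) fails with probability at most

$$
2^{6Rm+5m/2-m^2/4}=2^{-0.094\,m^2+50.5\,m}\le2^{-m}\qquad\text{for }m\ge600 .
$$

Both properties hold with probability at least $3/4-2^{-m}\ge1/2$. ∎

Characteristic two is essential here. In odd characteristic, $B=-I/2$ makes $\mathcal T_B$ vanish. This agrees with the classical phase-space description of stabilizer states in odd dimension [14].

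### A.2 Proof of Proposition 3

The proof combines the Yao–Kremer decomposition of a quantum protocol [22] with a Radon–Nikodym argument for quantum operations [10]. Its final reduction to a classical experiment is in the spirit of [6].

**Decomposition.** Purify all operations, so that each party applies isometries and keeps its coins and environment in its memory. Expand every message in a fixed orthonormal basis. Let $\ell_i$ list the basis labels of all messages to and from user $i$. Once these labels are fixed, each party acts only on its own memory. The final state is therefore

$$
\Psi_{\mathbf x}=\sum_{\ell_1,\dots,\ell_n}\xi(\ell_1,\dots,\ell_n)\otimes e^1_{x_1}(\ell_1)\otimes\dots\otimes e^n_{x_n}(\ell_n). \tag{8}
$$

Here $\xi$ lies in the operator's space and does not depend on the records, while $e^i_x(\ell)$ lies in the memory of user $i$.

**Consequence of privacy.** Fix a user and drop the index $i$. Consider the strategy that sends half of a fresh maximally entangled pair in each round and stores every reply. It produces the state $\sum_\ell|\ell\rangle\otimes e_x(\ell)$, up to a factor independent of $x$. The strategy may then project its own register onto any vector. Definition 2.2 thus gives, for all complex coefficients $c_\ell$,

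$$
\Big\|\sum_\ell c_\ell\, e_x(\ell)\Big\|^2\le e^\varepsilon\Big\|\sum_\ell c_\ell\, e_{x'}(\ell)\Big\|^2. \tag{9}
$$

Let $Q$ be the reference law of this user's group, and put $e_Q(\ell)=\bigoplus_x\sqrt{Q(x)}\,e_x(\ell)$. Then $\|\sum c_\ell e_Q(\ell)\|^2$ is the $Q$-average of $\|\sum c_\ell e_x(\ell)\|^2$. By (9), the rule $C_x:e_Q(\ell)\mapsto e_x(\ell)$ defines a linear map on the span of the $e_Q(\ell)$. On this span, $R_x=C_x^\dagger C_x$ satisfies

$$
e^{-\varepsilon}I\preceq R_x\preceq e^\varepsilon I,\qquad \mathbb E_{x\sim Q}R_x=I .
$$

Let $\Psi$ be the vector obtained from (8) by using the vectors $e_Q^i$ for all users. Then $\Psi_{\mathbf x}=(I\otimes C^1_{x_1}\otimes\dots\otimes C^n_{x_n})\Psi$. If $\{F_y\}$ is the operator's final measurement, then

$$
\mathbb P_{\mathbf x}[y]=\big\langle\Psi,\ (F_y\otimes R^1_{x_1}\otimes\dots\otimes R^n_{x_n})\Psi\big\rangle. \tag{10}
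$$

Sum (10) over $y$. Averaging all records under $\mathbf Q$ gives $\|\Psi\|=1$. Averaging all records except the $i$-th gives $\langle\Psi,R^i_x\Psi\rangle=1$ for every $x$.

Regarding complex spaces as real ones, define

$$
\mathbf h_j(x)=\frac1{(e^\varepsilon-1)\sqrt{n_j}}\bigoplus_{i\in\text{group }j}(R^i_x-I)\Psi .
$$

Then $\|\mathbf h_j(x)\|\le1$ and $\mathbb E_{Q_j}\mathbf h_j=0$.

**Reduction to a classical experiment.** Fix $\mathbf P$. For $i$ in group $j$, let $A^i=\mathbb E_{x\sim P_j}R^i_x-I$. The measurement $\{F_y\}$ and the Hermitian operators $A^1,\dots,A^n$ act on different tensor factors. Measuring all of them on $\Psi$ defines random variables $(y,a_1,\dots,a_n)$ with

$$
y\sim\mathrm{Out}(\mathbf Q),\qquad \mathbb Ea_i=0,\qquad \mathbb Ea_i^2=\|A^i\Psi\|^2,\qquad 1+a_i\ge e^{-\varepsilon}.
$$

By (10), the likelihood ratio of $\mathrm{Out}(\mathbf P)$ to $\mathrm{Out}(\mathbf Q)$ at $y$ is $\mathbb E[\prod_i(1+a_i)\mid y]$. Jensen's inequality and the bound $a-\ln(1+a)\le a^2/(1+a)$ give

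$$
\mathrm{KL}\big(\mathrm{Out}(\mathbf Q)\|\mathrm{Out}(\mathbf P)\big)\le\sum_i\mathbb E\big[a_i-\ln(1+a_i)\big]\le e^\varepsilon\sum_i\|A^i\Psi\|^2=\kappa\sum_jn_j\|\mathbb E_{P_j}\mathbf h_j\|^2 .\qquad∎
$$

### A.3 Proof of Proposition 4

Note that $\pi\kappa/2<1$ for $\varepsilon\le0.4$, so $\varepsilon'$ is well defined.

Fix a user. Privacy gives $\rho_x\preceq e^\varepsilon\rho_{x'}$, so her states have a common support, and we restrict to it. For a state $\rho$ with full support, equip the real space of Hermitian operators with the inner product

$$
\langle M,M'\rangle_\rho=\operatorname{tr}(\rho^{1/2}M\rho^{1/2}M').
$$

By Cauchy–Schwarz, $\|M\|_\rho^2\le\operatorname{tr}(\rho M^2)$.

Let $\sigma=\rho_{x_0}$ for a fixed record $x_0$, and let $A_x=\sigma^{-1/2}\rho_x\sigma^{-1/2}-I$. Then

$$
\langle I+A_x,M\rangle_\sigma=\operatorname{tr}(\rho_xM),\qquad\langle A_x,I\rangle_\sigma=0,\qquad\|A_x\|_\sigma\le e^\varepsilon-1 .
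$$

The classical user applies the randomizer of Section 2.3 at level $\varepsilon'$ to $\mathbf h(x)=A_x/(e^\varepsilon-1)$, with $\mathbf g$ standard Gaussian in the orthogonal complement of $I$. By (2), $\mathbb E[z\mathbf g]=\sqrt\kappa\,\mathbf h(x)=e^{\varepsilon/2}A_x$.

The operator forms the random linear functional

$$
\mathcal L(M)=\langle I+e^{-\varepsilon/2}z\mathbf g,\ M\rangle_\sigma ,
$$

whose mean is $\operatorname{tr}(\rho_xM)$. The square root is operator monotone, so $\|M\|_\sigma^2\le e^\varepsilon\|M\|_{\rho_x}^2$. Hence

$$
\operatorname{Var}\mathcal L(M)\le e^{-\varepsilon}\min_{c\in\mathbb R}\|M-cI\|_\sigma^2\le\min_{c\in\mathbb R}\|M-cI\|_{\rho_x}^2=\|M\|_{\rho_x}^2-\big(\operatorname{tr}\rho_xM\big)^2 .
$$

Equivalently, $\mathbb E\,\mathcal L(M)^2\le\|M\|_{\rho_x}^2$ for every $M$.

The functionals $\mathcal L_1,\dots,\mathcal L_n$ of the users are independent, and inequalities between positive semidefinite forms are preserved by tensor products. Let $\rho=\bigotimes_i\rho^i_{x_i}$. For every Hermitian $M$ on the joint system, $(\bigotimes_i\mathcal L_i)(M)$ thus has mean $\operatorname{tr}(\rho M)$ and second moment at most $\|M\|_\rho^2\le\operatorname{tr}(\rho M^2)$.

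Let $\{F_y\}$ be the measurement of the photonic protocol, with real outcomes $y$, and take $M=\sum_yyF_y$. Since $\sum_y(yI-M)F_y(yI-M)\succeq0$, we have $M^2\preceq\sum_yy^2F_y$. The classical output $(\bigotimes_i\mathcal L_i)(M)$ therefore has the same mean as the photonic output and no larger second moment. ∎
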